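# A PAC-Bayes Out-of-Bag Bound for Monotone Losses of Weighted Bagged Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex combinations of arbitrary learning algorithms, each averaged over all bags, whose weights are tuned on the training set itself. For a monotone $\beta$-Lipschitz loss with values in $[0,1]$, we prove that the out-of-bag loss estimates the true loss to any fixed accuracy from order $\beta^{2+\eta}(\mathrm{KL}+1)$ examples, for every fixed $\eta>0$. The exponent 2 is optimal, and it is the exponent obtained with an independent validation set. This gives an out-of-bag margin bound for the majority vote. For losses that are not monotone, order $\beta^4\,\mathrm{KL}$ examples can be necessary.

## 1 Introduction

The PAC-Bayes theorem [2] controls the average error of the voters in an ensemble. For bagging [3] and boosting, this average can be close to $1/2$ while the majority vote is almost always right. Germain, Lacasse, Laviolette and Marchand [1] therefore bounded nonlinear losses of the margin, by expanding the loss into products of voters. Their bound degrades quickly with the slope $\beta$ of the loss, and a steep loss is what is needed to follow the risk of the majority vote.

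When the voters are fixed before the sample is seen, the price of steepness is now known. At fixed accuracy, order $\beta^2(\mathrm{KL}+1)$ examples suffice for every bounded $\beta$-Lipschitz loss [4], in agreement with the margin bounds of [5, 6, 7]. Bagged voters, however, are built from the sample. One remedy is to train them on half of the data and weight them on the other half [8]. Another is to evaluate each voter on its *out-of-bag* examples [9]. PAC-Bayes bounds of the second kind exist for the first two moments of the margin [10, 11, 12], but these moments do not determine the risk of the vote. Higher moments are hard to reach, because the number of examples left out by $k$ independent bags decays exponentially in $k$. Bagging is also known to stabilize any single algorithm with bounded outputs [13]. That guarantee does not account for weights chosen from the data, as they are in stacking [14].

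We show that no validation set is needed to obtain the optimal exponent. Take a countable family of learning algorithms, bag each of them, and combine the results with a posterior $Q$ chosen after seeing the data. Let the loss be monotone, $\beta$-Lipschitz and $[0,1]$-valued. With probability $1-\delta$, the out-of-bag loss is within $\varepsilon$ of the true loss for all $Q$ such that

$$m\;\ge\;C\,\beta^{2+\eta}\left[\mathrm{KL}(Q\|P)+\ln\frac2\delta\right].$$

Here $m$ is the sample size, and $C$ depends only on $\eta$, $\varepsilon$ and the sampling rate of the bags. We know of no earlier out-of-bag bound of this kind. We also show that the statement fails for an oscillating loss of the same slope, where the exponent must be at least 4. Hence no argument that uses only the Lipschitz constant can prove it.

The result has three restrictions. The posterior weights learners, not individual bags. Each learner is averaged over the whole bag distribution. Finally, $C$ is very large, so the theorem settles an exponent and is not a numerical certificate.

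## 2 Basic Definitions and Motivation

The sample $S=(z_1,\dots,z_m)$ consists of independent examples $z=(\mathbf x,y)$ drawn from a distribution $D$ on $\mathcal X\times\{-1,+1\}$. A *bag* $B\subseteq[m]$ contains each index independently with a fixed probability $p\in(0,1)$. A *learner* $h$ is any measurable rule that maps $(z_i)_{i\in B}$ to a function $h_B:\mathcal X\to[-1,1]$. For a randomized classifier, $h_B(\mathbf x)$ is its expected vote. The classical bootstrap is treated at the end of Section 3.

Let $\mathcal H$ be a countable set of learners with a prior $P$. Its members may differ by their algorithm, their hyperparameters or the features they use. A posterior $Q$ on $\mathcal H$ defines the *margin* and the *out-of-bag margins*

$$M_Q(z)=\mathop{\mathbf E}_{h\sim Q}\mathop{\mathbf E}_{B}\,y\,h_B(\mathbf x),\qquad M_Q^{-j}(z)=\mathop{\mathbf E}_{h\sim Q}\mathop{\mathbf E}_{B}\big[\,y\,h_B(\mathbf x)\mid j\notin B\,\big].$$

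For a loss function $\psi$, we compare

$$\zeta_Q=\mathop{\mathbf E}_{z\sim D}\psi\big(M_Q(z)\big)\qquad\text{and}\qquad\widehat\zeta_Q=\frac1m\sum_{j=1}^m\psi\big(M_Q^{-j}(z_j)\big).\tag{1}$$

Learners that ignore their bag give back the setting of [1]. We write $\mathrm{clip}_a$ for the projection onto $[-a,a]$, applied coordinatewise to vectors.

The following informal count shows the difficulty. Approximating the margins within $\theta=1/\beta$ takes $\theta^{-2}$ draws from $Q$, at a cost of $\mathrm{KL}/\theta^2$ nats. Withholding a fraction $s$ of the sample from every bag moves the margins by about $\sqrt s$. So only $\theta^2m$ examples can act as a validation set, and we seem to need $m\gg\mathrm{KL}/\theta^4$.

A monotone loss, however, is essentially a combination of a few thresholds, and only margins near a threshold need to be known precisely. We will show that a margin at distance $a$ from a threshold can usually be recovered within about $a\sqrt s$, given a short hint about the withheld examples. We can then approach the threshold in stages. Each stage uses more draws from $Q$, and it also allows a proportionally larger validation set.

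## 3 A PAC-Bayes Risk Bound for Convex Combinations of Bagged Learners

Sections 3.1 to 3.3 concern a random string $U\in\{0,1\}^m$ with an arbitrary law. In Section 3.4, $U$ will select the training set from a double sample, as in [15].

### 3.1 Predicting Without a Block

Entropies are in nats, and we set $\kappa=1+m\ln2-H(U)\ge1$. For $T\subseteq[m]$, the strings $U_T$ and $U_{-T}$ hold the bits inside and outside $T$. A *hint* is a function $\Xi$ of $U$. The chain rule gives

$$|T|\ln2-H(U_T\mid U_{-T},\Xi)\;\le\;H(\Xi)+\kappa.\tag{2}$$

For a vector $Y=Y(U)\in\mathbb R^N$ we define two rate-distortion costs (see [16] for related quantities):

$$G_T(Y)=\min\Big\{\mathbf E\|Y-g\|^2+H(\Xi)\Big\},\qquad\Gamma_T(Y)=\min\Big\{\mathbf E\sum_{j=1}^N\min(1,|Y_j-g_j|)+H(\Xi)\Big\}.$$

The minima are over hints $\Xi$ and predictors $g=g(U_{-T},\Xi)$. We use the following immediate rules without comment.

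- Both costs are nondecreasing in $T$. Adding a function of $(U_{-T},\Xi)$ to $Y$ raises them by at most $H(\Xi)$.
- $G_T(Y+Y')\le2G_T(Y)+2G_T(Y')$, and $G_T(cY)\le\max(1,c^2)\,G_T(Y)$.
- $\Gamma_T$ is subadditive under sums and concatenations, and clipping does not raise it.
- $\Gamma_T(Y)\le\varepsilon N+G_T(Y)/\varepsilon$ for $0<\varepsilon\le1$.

We call a random variable *public* if it is independent of $U$. Our vectors and hints will often depend on public variables. Costs and entropies are then computed with these variables fixed, and averaged afterwards. The next lemma turns a randomized message into a hint.

**Lemma 1** *Let $V$ be a random vector or a discrete variable, jointly distributed with $U$, and let $I=I(U_T;V\mid U_{-T})$. There are a public variable $\Omega$, a hint $\Xi=\Xi(U,\Omega)$ with $H(\Xi)\le7(I+1)$, and a function $g$ such that $(U,g(U_{-T},\Xi,\Omega))$ has the law of $(U,V)$.*

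**Proof** The strong functional representation lemma [17] states the following for any pair $(A,V)$ on Polish spaces. The variable $V$ can be realized as a function of $A$ and an independent $\Omega$, with $H(V\mid\Omega)\le I(A;V)+\log_2(I(A;V)+1)+4$ in bits. Apply it for each value of $U_{-T}$. In nats, we get $H(V\mid U_{-T},\Omega)\le3I+3$.

Let $\Xi$ be the rank of $V$ when its values are sorted by decreasing probability given $(U_{-T},\Omega)$. Rank $i$ has conditional probability at most $1/i$, so $\mathbf E\ln\Xi\le3I+3$. Since $\sum_i1/(2i^2)<1$, we have $H(\Xi)\le\mathbf E\ln(2\Xi^2)\le7(I+1)$. ∎

Given a hint $\Xi$, to *redraw* a block $B$ is to replace $U_B$ by a conditionally independent copy given $(U_{-B},\Xi)$. The new string $U'$ has the law of $U$ and the same hint. By (2),

$$I(U;\Xi,U'_B)\le H(\Xi)+|B|\ln2-H(U'_B\mid U)\le2H(\Xi)+\kappa.\tag{3}$$

**Lemma 2** *If $T$ is the disjoint union of $T_1$ and $T_2$, then $G_T(Y)\le14\,[G_{T_1}(Y)+G_{T_2}(Y)+\kappa]$. The same holds for $\Gamma$.*

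**Proof** Let $g_1,g_2$ be optimal predictors, and let $\Xi$ be the pair of their hints. Redraw $T_1$ and put $V=g_2(U')$. Since $g_1(U')=g_1(U)$,

$$Y(U)-V=(Y-g_1)(U)-(Y-g_1)(U')+(Y-g_2)(U').$$

So the error of $V$ is at most six times the sum of the errors of $g_1$ and $g_2$. Moreover, $V$ is a function of $(U_{-T},\Xi,U'_{T_1})$, so $I(U_T;V\mid U_{-T})\le2H(\Xi)+\kappa$ by (3). Apply Lemma 1. ∎

### 3.2 Polynomials That Are Small Given a Hint

If independent vectors have a small sum, then each of them fluctuates little. A hint can create large cancellations, but these can themselves be described cheaply. The next lemma, a relative of the entropy power inequality, makes this precise.

**Lemma 3** *Let $T$ be the disjoint union of $T_1,\dots,T_L$, where $L=2^r\ge2$. If each $Y_l$ is a function of $(U_{T_l},U_{-T},\Xi)$, then*

$$\frac1L\sum_lG_{T_l}\big(\sqrt L\,Y_l\big)\le64\,r\Big[G_T\Big(\sum_lY_l\Big)+H(\Xi)+\kappa\Big].$$

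**Proof** Let $t$ be the bracket. Subtract from $Y_1$ an optimal predictor of the sum, and append its hint to $\Xi$. Now $\mathbf E\|\sum_lY_l\|^2+H(\Xi)+\kappa\le t$. Undoing this change costs at most $t$, so it suffices to prove the bound $63rt$.

Write $U_l=U_{T_l}$ and $W=(U_{-T},\Xi)$. For $1\le u\le L$, let

$$F_l(u)=\min\big\{u\,\mathbf E\|Y_l-V\|^2+I(U_l;V\mid W)\big\},$$

where $V$ is drawn from a kernel given $(U_l,W)$. The minimum is attained, because $V$ may be confined to the compact convex hull of the values of $Y_l$ and information is lower semicontinuous. The choice $V=-\sum_{i\ne l}Y_i$, together with (2), shows that $F_l(1)\le t$.

Fix $u$ and draw minimizers $V_1,\dots,V_L$ independently given $U$. Put $\mathbf V=(V_l)_l$ and $R_l=Y_l-V_l$. For any bounded random vector $Z$, compare $V_l$ with $V_l+cZ$ and optimize over $c\in\mathbb R$. This gives

$$\big(\mathbf E\langle R_l,Z\rangle\big)^2\le\mathbf E\|Z\|^2\;I(U_l;Z\mid V_l,W)/u.\tag{4}$$

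Let $\iota_l=I(U_l;U_{<l},\mathbf V\mid V_l,W)$. Since the $V_l$ come from a product channel, $I(U_T;\mathbf V\mid W)\le\sum_lI(U_l;V_l\mid W)$. Hence, by (2),

$$\sum_l\iota_l=\sum_lH(U_l\mid V_l,W)-H(U_T\mid\mathbf V,W)\le\sum_lH(U_l\mid W)-H(U_T\mid W)\le t.$$

Put $Z_l=\sum_{i\le l}Y_i+\sum_{i>l}V_i$ and $w_l^2=\mathbf E\|Z_l\|^2$. Then $Z_l=Z_{l-1}+R_l$, and $Z_{l-1}$ is a function of $(U_{<l},\mathbf V,W)$. By (4),

$$w_l^2\ge w_{l-1}^2+\mathbf E\|R_l\|^2-2w_{l-1}\sqrt{\iota_l/u}.$$

Let $\mu=\max_lw_l$ and $\nu=\sqrt{Lt/u}\ge\sum_l\sqrt{\iota_l/u}$, and recall that $w_L^2\le t$. Summing from the maximizing index onward gives $\mu^2\le t+2\mu\nu$, so $\mu\le\sqrt t+2\nu$. Summing over all $l$ then gives

$$\sum_l\mathbf E\|R_l\|^2\le t+2\mu\nu\le7Lt/u.$$

Since $F_l(2u)\le F_l(u)+u\,\mathbf E\|R_l\|^2$, doubling $u$ raises the average of the $F_l$ by at most $7t$. The average of $F_l(L)$ is therefore at most $(1+7r)t$.

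Finally, $I(U_l;V_l\mid U_{-T_l})\le H(\Xi)+I(U_l;V_l\mid W)$. Lemma 1 thus yields $G_{T_l}(\sqrt LY_l)\le7(F_l(L)+t)$, whose average is at most $63rt$. ∎

We say that $Y$ has *degree $d$ on $A$ with hint $\Xi$* if $Y=q_\Xi(U)$, where each $q_\xi:\{0,1\}^m\to\mathbb R^N$ has degree at most $d$ in the bits of $A$. The coefficients may be arbitrary functions of the other bits. Note that $q_\xi$ may be huge on strings whose hint is not $\xi$. Let $A[s]$ be the public random subset that keeps each element of $A$ independently with probability $s$.

**Lemma 4** *For every $d\ge0$ and $\gamma>0$ there is a constant $C$ such that, if $Y$ has degree $d$ on $A$ with hint $\Xi$, then for all $0<s\le1$,*

$$\mathbf E\,G_{A[s]}\big(Y/\sqrt s\big)\le Cs^{-\gamma}\big[\mathbf E\|Y\|^2+H(\Xi)+\kappa\big].$$

**Proof** Let $t$ be the bracket and $\Phi(s)$ the left side. We use induction on $d$, lowering the degree by differencing as in the decoupling argument of [18]. For $d=0$, the cost is at most $H(\Xi)$.

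Let $d\ge1$, and let $L$ be a power of two to be chosen below. Constants $C$ may depend on $d$, $\gamma$ and $L$. Split $T=A[s]$ at random into $T_1,\dots,T_L$, so that each part has the law of $A[s/L]$.

For each $l$, redraw $B_l=T\setminus T_l$ to get a string $U'$. Put $Y_l=q_\Xi(U')$ and $\Delta_l=Y-Y_l$. By (3) and Lemma 1, used with the block $[m]$, we may encode $(\Xi,U'_{B_l})$ by a hint $\Xi_l$ of entropy at most $21t$. This construction depends on the partition only through $B_l$. It has three properties:

- $Y_l$ is a function of $(U_{T_l},U_{-T},\Xi_l)$.
- $\mathbf E\|\Delta_l\|^2\le4t$.
- $\Delta_l$ has degree $d-1$ on $A\setminus B_l$ with hint $\Xi_l$, because the monomials that avoid $B_l$ cancel.

Given $B_l$, the set $T_l$ has the law of $(A\setminus B_l)[s']$ for some $s'\in[s/L,s]$. The induction hypothesis therefore gives

$$\mathbf E\,G_{T_l}\big(\sqrt{L/s}\,\Delta_l\big)\le Cs^{-\gamma}t.\tag{5}$$

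Let $R=Y-\sum_iY_i$. For each $l$ we have $R=\Delta_l-\sum_{i\ne l}Y_i$, and the last sum is a function of $U_{-T_l}$ and the hints. Thus $\mathbf E\,G_{T_l}(R/\sqrt s)\le Cs^{-\gamma}t$ for every $l$. Repeated use of Lemma 2 gives a bound of the same form for $G_T$. Consequently,

$$\mathbf E\,G_T\Big(\sum_lY_l/\sqrt s\Big)\le2\Phi(s)+Cs^{-\gamma}t.$$

Apply Lemma 3 to the vectors $Y_l/\sqrt s$, and use $Y=Y_l+\Delta_l$ and (5). We obtain

$$\Phi(s/L)\le256\,(\log_2L)\,\Phi(s)+Cs^{-\gamma}t.$$

Choose $L$ with $256\log_2L\le L^\gamma/2$. Since $\Phi(1)\le t$, the sequence $L^{-\gamma k}\Phi(L^{-k})$ stays below $Ct$. For $L^{-k-1}<s\le L^{-k}$, use $\Phi(s)\le L\,\Phi(L^{-k})$. ∎

### 3.3 Clipped Polynomials

To apply Lemma 4 to the coordinates that lie near a threshold, we must first locate them. We use the following theorem of Harsha, Klivans and Meka [19]. The sign of a polynomial of degree $d$ on $\{0,1\}^L$ changes along at most a fraction $2^{O(d)}L^{-1/(4d+6)}$ of the edges. We only need this fraction to tend to zero with $L$.

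**Lemma 5** *For every $d\ge1$ and $\varepsilon\in(0,1)$ there are integers $L,\Lambda\ge2$ with the following property. Let $Y\in\mathbb R^N$ have degree $d$ on $A$ with hint $\Xi$, and let $a>0$. For each $r\ge1$, there are public variables including a set $A_r$ distributed as $A[L^{-r}]$, a hint $\Xi_r$ that determines $\Xi$, and labels $\chi=\chi(U_{-A_r},\Xi_r)\in\{-1,0,1\}^N$ such that*

1. $H(\Xi_r)+\kappa\le\Lambda^r\,(H(\Xi)+\kappa)$;
2. $\mathbf E\,\#\{j:\chi_j=0,\ |Y_j|>\Lambda^ra\}\le2^{1-r}\varepsilon N$;
3. $\mathbf E\,\#\{j:\chi_j\ne0,\ \mathrm{clip}_a(Y_j)\ne a\chi_j\}\le3\varepsilon N$.

**Proof** Define the *$b$-label* of a number to be $1$ if it exceeds $b$, $-1$ if it is below $-b$, and $0$ otherwise. By [19], we can choose $L$ so that the $b$-label of any polynomial $q$ of degree $d$ on $\{0,1\}^L$ changes along at most a fraction $\varepsilon2^{-d-1}$ of the edges.

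A nonzero such $q$ is nonzero on at least a fraction $2^{-d}$ of the cube. So $q$ is linearly determined by its values on any set of density greater than $1-2^{-d}$. There are finitely many such sets. Hence, for $\Lambda$ large enough,

$$\Pr_\omega\big(|q(\omega)|>b\big)<2^{-d}\quad\Longrightarrow\quad\max|q|\le\Lambda b.\tag{6}$$

*A random box.* Start with $A_0=A$ and $\Xi_0=\Xi$. Given $A_r$ and $\Xi_r$, split $A_r$ at random into $T_1,\dots,T_L$, and condition on $W=(U_{-A_r},\Xi_r)$. For $l=1,\dots,L$ in turn, adjoin a second copy of $U_{T_l}$, conditionally independent of the first given all the other variables present. This is the doubling construction of Host and Kra [20]. Choosing one copy of each block gives strings $U^\omega$, for $\omega\in\{0,1\}^L$, with $U^0=U$.

By induction on $l$, every $U^\omega$ has the law of $U$ given $W$, and the joint law is invariant under swapping the two copies of any block. So all vertices share the hint, and $U$ may be regarded as a uniform vertex of the box. Each map $\omega\mapsto Y_j(U^\omega)$ has degree at most $d$.

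The entropy deficiency given $W$ (the number of bits times $\ln2$, minus the conditional entropy) at most doubles at each step. By (2), it ends below $2^L(H(\Xi_r)+\kappa)$.

Pick $l$ uniformly. Put $A_{r+1}=T_l$, and let $U'$ be the neighbour of $U$ in direction $l$. The deficiency of one block given other blocks is at most the total deficiency. As in (3), it follows that

$$I(U;\Xi_r,U'_{T_l})\le H(\Xi_r)+2^L(H(\Xi_r)+\kappa).$$

Encode $(\Xi_r,U'_{T_l})$ by a hint $\Xi_{r+1}$, using Lemma 1. Property 1 follows for $\Lambda$ large enough, and $Y(U')$ is a function of $(U_{-A_{r+1}},\Xi_{r+1})$.

*The labels.* At the first step, let $\chi_j$ be the $a$-label of $Y_j(U')$. It differs from the $a$-label of $Y_j(U)$ with probability at most $\varepsilon$. So the counts in properties 2 and 3 are both at most $\varepsilon N$.

At a later step, let $b=\Lambda^ra$, and let $e_r$ be the expected count in property 2. The current labels are constant on the box. Whenever $\chi_j=0$ and $|Y_j(U')|>b$, change $\chi_j$ to $1$. The expected number of changes is $e_r$.

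An index counted in $e_{r+1}$ had label $0$ and satisfies $|Y_j(U)|>\Lambda b$ and $|Y_j(U')|\le b$. Let $\varphi$ be the fraction of vertices of the box where $|Y_j|>b$. If $\varphi<2^{-d}$, this event is impossible by (6). Otherwise its probability over the choice of vertex and direction is at most $2^{-d-1}\le\varphi/2$. Hence $e_{r+1}\le e_r/2$, which proves property 2. The expected number of changes over all steps is at most $2\varepsilon N$, which proves property 3. ∎

We can now prove the claim of Section 2: values in a window of size $a$ can be recovered within about $a\sqrt s$.

**Lemma 6** *For every $d\ge1$ and $\varepsilon,\gamma\in(0,1)$ there is $s_*>0$ with the following property. If $Y\in\mathbb R^N$ has degree $d$ on $A$ with hint $\Xi$, $0<s\le s_*$ and $0<a\le s^{\gamma-1/2}$, then*

$$\mathbf E\,\Gamma_{A[s]}(\mathrm{clip}_aY)\le6\varepsilon N+s^{-\gamma}\,(H(\Xi)+\kappa).$$

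**Proof** Apply Lemma 5 with the largest $r$ such that $(L\Lambda)^r\le s^{-\gamma/4}$. For small $s$ we have $r\ge2$ and $2^{1-r}\le4s^{\gamma_1}$, where $\gamma_1=\gamma/(4\log_2(L\Lambda))$.

Let $E$ be the set counted in property 2. By subadditivity and concavity, its entropy is at most $Nh_2(2^{1-r})$, where $h_2$ is the binary entropy. Put $Z_j=Y_j$ if $\chi_j=0$ and $j\notin E$, and $Z_j=0$ otherwise. Then $Z$ has degree $d$ on $A_r$ with hint $(\Xi_r,E)$, and $|Z_j|\le\Lambda^ra$.

With $s'=sL^r\le1$, the set $A_r[s']$ has the law of $A[s]$, and $s'\|Z\|^2\le Ns^\gamma$. Apply Lemma 4 to $\sqrt{s'}Z$ with exponent $\gamma_1/2$:

$$\mathbf E\,G_{A_r[s']}(Z)\le Cs^{-\gamma_1/2}\Big[Ns^\gamma+Nh_2(2^{1-r})+s^{-\gamma/4}(H(\Xi)+\kappa)\Big].$$

For $s$ small enough, the right side is at most $\varepsilon^2N+s^{-\gamma/2}(H(\Xi)+\kappa)$. Therefore

$$\mathbf E\,\Gamma_{A_r[s']}(Z)\le2\varepsilon N+\varepsilon^{-1}s^{-\gamma/2}(H(\Xi)+\kappa).$$

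The vectors $\mathrm{clip}_aY$ and $\mathrm{clip}_aZ+a\chi$ differ in at most $4\varepsilon N$ coordinates on average. Adding $a\chi$ costs at most $H(\Xi_r)\le s^{-\gamma/4}(H(\Xi)+\kappa)$. The lemma follows for small $s$. ∎

### 3.4 The Risk Bound

It remains to connect bagging with polynomials. The next lemma is a higher-order analogue of the stability theorem of [13]. Let $c_p=8/(1-p)$.

**Lemma 7** *Let $\phi$ be a real function of the bag, on any finite index set. Let $T$ keep each index independently with probability $s\le1/c_p$. There is a linear combination $\Pi_{T,d}\phi$ of the values $\phi(B)$ with $|B\cap T|\le d$, whose coefficients do not depend on $\phi$, such that*

$$\mathop{\mathbf E}_T\Big(\mathop{\mathbf E}_B\phi-\Pi_{T,d}\phi\Big)^2\le(c_ps)^{d+1}\mathop{\mathbf E}_B\phi^2.$$

**Proof** Put $v_i=1$ for $i\in T$ and $v_i=-s/(1-s)$ otherwise. These variables are independent and centered, with variance at most $2s$. Let $\hat\phi(I)$ be the coefficients of $\phi$ in the orthonormal $p$-biased Fourier basis, and consider the polynomial

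$$F(\tau)=\sum_B\phi(B)\prod_{i\in B}(p+\tau v_i)\prod_{i\notin B}(1-p-\tau v_i)=\sum_I\hat\phi(I)\prod_{i\in I}\frac{\tau v_i}{\sqrt{p(1-p)}}.$$

Note that $F(0)=\mathbf E_B\phi$. Let $\Pi_{T,d}\phi$ be the Taylor polynomial of $F$ of order $d$ at $\tau=-p$, evaluated at $\tau=0$. The term indexed by $B$ is divisible by $(p+\tau)^{|B\cap T|}$, so it contributes only if $|B\cap T|\le d$.

The Taylor approximation of $\tau^k$ is exact for $k\le d$, and its error at $0$ is at most $(2p)^k$ otherwise. The products $\prod_{i\in I}v_i$ are orthogonal. So the mean squared error is at most $\sum_{|I|>d}\hat\phi(I)^2(c_ps)^{|I|}$. ∎

We first treat a single threshold.

**Theorem 1** *For every integer $n\ge1$ and all $\varepsilon,p\in(0,1)$ there is $\rho_0>0$ with the following property. Let $\rho\le\rho_0$ be a power of $1/2$, and let $\theta=\rho^n$. Let $\psi(u)=\mathrm{clip}_\theta(u-c)/\theta$ for some $c\in\mathbb R$. If $K\ge0$ and $\delta\in(0,1]$ satisfy $K+1+\ln(2/\delta)\le\rho^{10}\theta^2m$, then for any $D$, $\mathcal H$ and $P$,*

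$$\Pr_{S\sim D^m}\Big(\forall Q\text{ with }\mathrm{KL}(Q\|P)\le K:\ \big|\zeta_Q-\widehat\zeta_Q\big|\le\varepsilon\Big)\ge1-\delta.$$

**Proof** Constants $C$ depend only on $n$ and $p$. Suppose that the statement fails. Then, for one of the two signs, the event that some admissible $Q$ has $\pm(\zeta_Q-\widehat\zeta_Q)>\varepsilon$ has probability at least $\delta/2$. Condition on this event and select such a $Q=Q(S)$. By continuity, we can select it measurably from a countable dense set. We will show that $|\mathbf E(\zeta_Q-\widehat\zeta_Q)|<\varepsilon$, a contradiction.

*Symmetrization.* Draw an independent sample $(z'_j)$ and independent fair bits $(U_j)$. Put $z_{j,U_j}=z_j$ and $z_{j,1-U_j}=z'_j$, and let $f_{j,b}=M_Q^{-j}(z_{j,b})$.

For fixed $S$, $Q$ and $z$, the difference $M_Q^{-j}(z)-M_Q(z)$ is $-\sqrt{p/(1-p)}$ times the $j$th first-order Fourier coefficient of a function bounded by one. Bessel's inequality thus gives $\sum_j(M_Q^{-j}(z)-M_Q(z))^2\le c_p$. Since $\theta^2m\ge\rho^{-10}$, the quantity $\mathbf E(\zeta_Q-\widehat\zeta_Q)$ is within $C\rho$ of

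$$\frac1m\sum_j\mathbf E\big[\psi(f_{j,1-U_j})-\psi(f_{j,U_j})\big].\tag{7}$$

Without the conditioning, $U$ is uniform and independent of the double sample $(z_{j,b})$. With it, the law of $U$ given the double sample satisfies $\mathbf E\kappa\le1+\ln(2/\delta)$. By Markov's inequality,

$$K+\kappa\le2\rho^9\theta^2m$$

except with probability $\rho$. The exceptions contribute at most $2\rho$ to (7). From now on, fix a double sample that satisfies this inequality.

*The stages.* For $k=0,\dots,n$, put

$$s_k=\rho^{2(n-k)+5}.$$

Draw $\rho^{-2k-2}$ learners independently from $Q$, as in [5], and define $f^k$ like $f$ with their average in place of $Q$. For every bag and every example, this average has variance at most $\rho^{2k+2}$. As in [1], the law of the list has divergence at most $\rho^{-2k-2}K$ from the product prior, which bounds its mutual information with $U$. By Lemma 1, the list can be encoded by a hint $\Xi^k$ with

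$$H(\Xi^k)+\kappa\le C\rho^2s_km.\tag{8}$$

For $J\subseteq[m]$, a subscript $J$ keeps the coordinates $(j,b)$ with $j\in J$. Define

$$Y^k=\frac{\mathrm{clip}_{\rho^k}(f^k-c)}{\theta},\qquad D_k=\frac{\mathbf E\,\Gamma_J(Y^k_J)}{s_km}\quad\text{with }J=[m][s_k].$$

A small $D_k$ means that the votes on the examples of $J$ can be predicted without knowing which of these examples were used for training.

Each $f^k_{j,b}$ is the mean of a function of a bag $B\subseteq[m]\setminus\{j\}$. Given $\Xi^k$, the value at $B$ depends on $U$ only through $U_B$. So the vector $\Pi_{T,d}f^k$, obtained by applying Lemma 7 to each coordinate, has degree $d$ on $T$ with hint $\Xi^k$. Conditioning on the block that contains $j$ does not change the law of $T\setminus\{j\}$. Lemma 7 with $d=0$ and (8) therefore give $D_0\le C\rho$.

*Enlarging the block.* Fix $k<n$ and a small $\varepsilon_0>0$. Let $T=[m][s_{k+1}]$, and split it at random into $\rho^{-2}$ parts $J$, each distributed as $[m][s_k]$. By subadditivity and Lemma 2,

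$$\Gamma_T(Y^k_T)\le14\sum_J\Big[\Gamma_J(Y^k_J)+\Gamma_{T\setminus J}(Y^k_J)+\kappa\Big].\tag{9}$$

To bound the middle term, place each index independently in $J$ with probability $s_k$, or in a disjoint set $A$ with probability $\rho$. Then $(J,T\setminus J)$ has the law of $(J,A[s])$, where $s=(s_{k+1}-s_k)/\rho$.

Take $d=2n+1$. By Lemma 7, replacing $f^k$ by $\Pi_{A,d}f^k$ changes a coordinate of $Y^k_J$ by at most $C\rho$ on average.

Now put $a=\rho^{k-n}$ and $\gamma=1/(2n+3)$. We have $\rho^{2n+3}\le s\le(\rho/a)^2$. Hence $s^{-\gamma}\le1/\rho$ and $a\le s^{\gamma-1/2}$. If $\rho_0$ is small enough, Lemma 6 applies, given $J$ and $A$, to the vector $(\Pi_{A,d}f^k-c)_J/\theta$. With (8), it yields

$$\mathbf E\,\Gamma_{T\setminus J}(Y^k_J)\le(12\varepsilon_0+C\rho)\,s_km.$$

Substituting into (9),

$$\mathbf E\,\Gamma_T(Y^k_T)\le(14D_k+168\varepsilon_0+C\rho)\,s_{k+1}m.$$

*Narrowing the window.* Each coordinate satisfies $|f^{k+1}-f^k|\le\rho^k/2$, except with probability $C\rho^2$. When it does, that coordinate satisfies

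$$Y^{k+1}=\mathrm{clip}_{\rho^{k+1}/\theta}\Big(Y^k+\frac{f^{k+1}-f^k}{\theta}\Big).$$

The increment $f^{k+1}-f^k$ is the bag average of a function whose mean square is at most $C\rho^{2k+2}$. By Lemma 7 with $d=0$, it is predicted from $(U_{-T},\Xi^k,\Xi^{k+1})$ with mean squared error at most $Cs_{k+1}\rho^{2k+2}=C\rho^5\theta^2$ per coordinate. Using (8) again, we get

$$D_{k+1}\le14D_k+168\varepsilon_0+C\rho.$$

Consequently, $D_n\le C(\varepsilon_0+\rho)$.

*Validation on the last block.* Replacing $\psi(f)$ by $Y^n=\psi(f^n)$ changes (7) by at most $2\rho$. We may then sum over $T=[m][s_n]$ only, and divide by $s_nm$ instead of $m$.

Let $g(U_{-T},\Xi)$ be an optimal predictor for $\Gamma_T(Y^n_T)$, clipped to $[-1,1]$. Replacing $Y^n$ by $g$ costs at most $2D_n$. Put $\pi_j=\Pr(U_j=1\mid U_{-T},\Xi)$. Given $(U_{-T},\Xi)$, the mean of $g_{j,1-U_j}-g_{j,U_j}$ is at most $2|1-2\pi_j|$ in absolute value. By Pinsker's inequality and (2),

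$$\sum_{j\in T}\mathbf E(1-2\pi_j)^2\le2\,(H(\Xi)+\kappa).$$

By the Cauchy–Schwarz inequality, the absolute value of (7) is at most

$$2\rho+2D_n+2\sqrt{2(D_n+C\rho^2)}\;\le\;C\sqrt{\varepsilon_0+\rho}.$$

Averaging over the double sample, and choosing first $\varepsilon_0$ and then $\rho_0$ small enough, gives the contradiction. ∎

Our main result follows by combining thresholds.

**Theorem 2** *For all $\eta>0$ and $\varepsilon,p\in(0,1)$ there is a constant $C$ with the following property. Let $\psi:[-1,1]\to[0,1]$ be monotone and $\beta$-Lipschitz, with $\beta\ge1$. For any distribution $D$, any countable set $\mathcal H$ of learners, any prior $P$ on $\mathcal H$ and any $\delta\in(0,1]$,*

$$\Pr_{S\sim D^m}\left(\forall Q\text{ with }C\beta^{2+\eta}\Big[\mathrm{KL}(Q\|P)+\ln\frac2\delta\Big]\le m:\ \big|\zeta_Q-\widehat\zeta_Q\big|\le\varepsilon\right)\ge1-\delta.$$

**Proof** We may assume that $\psi$ is nondecreasing, and we extend it by constants to $\mathbb R$. Let $n=\lceil10/\eta\rceil$ and $N=\lceil8/\varepsilon\rceil$. Take the largest $\rho$ allowed by Theorem 1 for which $\theta=\rho^n\le\varepsilon/(8\beta)$. Then $\beta\theta$ is bounded below by a constant that depends only on $\eta$, $\varepsilon$ and $p$.

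The function $\lfloor N\psi\rfloor/N$ is an average of $N$ functions, each of them constant or a unit step. Convolve it with the uniform density on $[-\theta,\theta]$. The result is within $1/N+\beta\theta\le\varepsilon/4$ of $\psi$ everywhere. Each step becomes $(1+\mathrm{clip}_\theta(u-c)/\theta)/2$ for some $c$.

Apply Theorem 1 to each step, with confidence parameter $\delta/N$ and $K=m/(C\beta^{2+\eta})-\ln(2/\delta)$. If $K<0$, there is nothing to prove. Otherwise the hypothesis of Theorem 1 holds for $C$ large enough, because $\rho^{10}\theta^2\ge\theta^{2+\eta}$. The total deviation is at most $\varepsilon/2+2\cdot\varepsilon/4$. ∎

Let $\psi$ decrease linearly from $1$ at $u=0$ to $0$ at $u=\theta$, and be constant elsewhere. This gives a bound for the majority vote.

**Corollary 1** *In the setting of Theorem 2, fix $\theta\in(0,1]$. With probability at least $1-\delta$, every $Q$ with $C\theta^{-2-\eta}[\mathrm{KL}(Q\|P)+\ln(2/\delta)]\le m$ satisfies*

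$$\Pr_{z\sim D}\big(M_Q(z)\le0\big)\le\frac1m\,\#\big\{j:M_Q^{-j}(z_j)<\theta\big\}+\varepsilon.$$

Both statements also hold for the classical bootstrap. Take $p=3/4$. Let the learner draw a bootstrap sequence of indices, with $R$ distinct values, and relabel these values by a uniformly random injection into $B$. It outputs zero if $R>|B|$, which has probability $O(1/m)$ because $\mathbf{Var}\,R\le m$. Up to this error, we obtain a bootstrap sample.

Given $j\notin B$, we obtain a bootstrap sample conditioned to avoid $j$, except that the law of its multiplicities lacks the weight $(m-R)/\mathbf E(m-R)$. This changes it by $O(m^{-1/2})$ in total variation. So both quantities in (1) move by $O(\beta/\sqrt m)$, which is absorbed by halving $\varepsilon$ and enlarging $C$.

## 4 Tightness of the Bound

In both examples below, $y$ is a fair coin independent of $\mathbf x$, and $\psi-\frac12$ is odd. Hence $\zeta_Q=\frac12$ for every $Q$. We also use the fact that a random sign with mean $\tau$ has divergence at most $\tau^2$ from a fair one.

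### 4.1 Results for the Ramp Loss

The standard memorization example shows that the exponent 2 cannot be lowered. Let $\mathbf x$ be uniform on $2m^2$ points. Let $P$ be uniform on all labelings of these points, viewed as learners that ignore their bag. Take $\psi(u)=(1-\mathrm{clip}_1(\beta u))/2$.

With probability at least $3/4$, the training inputs are distinct. Let $Q$ then label all points independently, with mean $y_j/\beta$ at $\mathbf x_j$ and mean zero elsewhere. We get $\mathrm{KL}(Q\|P)\le m/\beta^2$ and $\widehat\zeta_Q=0$. So Theorem 2 fails for every exponent below 2 when $\varepsilon<1/2$ and $\delta<3/4$. The same example applies to Corollary 1.

### 4.2 Results for an Oscillating Loss

With a validation set, monotonicity plays no role in the exponent [4]. Out of bag, it does. Our example uses the familiar fact that deleting an example shifts a label count against that example's label (see [21]).

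**Theorem 3** *Let $p=1/2$, let $\ell\ge256$ be an integer dividing $m$, and put $\beta=4\sqrt\ell$ and $\psi(u)=(1+\sin\beta u)/2$. There are $D$, $\mathcal H$ and $P$ such that, with probability at least $3/4$, some $Q$ satisfies*

$$\mathrm{KL}(Q\|P)\le64\pi^2\,m/\beta^4\qquad\text{and}\qquad\big|\zeta_Q-\widehat\zeta_Q\big|\ge1/80.$$

**Proof** Let $\mathbf x$ be uniform on $t=m/\ell$ points, and let $P$ be uniform on the learners indexed by $\xi\in\{-1,+1\}^t$, where

$$h^\xi_B(\mathbf x)=\frac12\left[\sin\Big(\frac2\beta\sum_{i\in B:\ \mathbf x_i=\mathbf x}y_i\Big)+\xi_{\mathbf x}\right].$$

Let $Q$ draw the signs $\xi_{\mathbf x}$ independently, with means $\tau_{\mathbf x}\in[-2\pi/\beta,2\pi/\beta]$. Its divergence is at most $4\pi^2t/\beta^2=64\pi^2m/\beta^4$.

Suppose that a point $\mathbf x$ carries $n_+$ positive and $n_-$ negative examples. The out-of-bag vote on one with label $\pm1$ is $(F_\pm+\tau_{\mathbf x})/2$, where

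$$F_\pm=\cos(1/\beta)^{\,n_++n_--1}\,\sin\frac{n_+-n_-\mp1}{\beta}.$$

The phase $\beta\tau_{\mathbf x}/2$ ranges over a full period. Its best choice makes the contribution of $\mathbf x$ to $m(\widehat\zeta_Q-\frac12)$ equal to

$$\frac12\Big|n_+e^{i\beta F_+/2}-n_-e^{i\beta F_-/2}\Big|\;\ge\;\sqrt{n_+n_-}\,\Big|\sin\frac{\beta(F_--F_+)}4\Big|.$$

Call $\mathbf x$ *typical* if $\ell/2\le n_++n_-\le2\ell$ and $|n_+-n_-|\le4\sqrt\ell$. For a typical point, $n_\pm\ge\ell/8$ and

$$\frac{\beta(F_--F_+)}4=\frac12\cos(1/\beta)^{\,n_++n_--1}\,\cos\Big(\frac{n_+-n_-}\beta\Big)\,\beta\sin(1/\beta)\in[0.24,\,0.5].$$

A typical point therefore contributes at least $\ell/40$, and every other point contributes at least zero.

By Chebyshev's inequality, a point fails to be typical with probability at most $4/\ell+1/16\le1/8$. By Markov's inequality, at least $t/2$ points are typical with probability at least $3/4$. In that case $\widehat\zeta_Q-\frac12\ge1/80$. ∎

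## 5 Conclusion

For weighted combinations of fully averaged bagged learners, out-of-bag margins bound the risk of the majority vote, at fixed accuracy, with the same margin exponent as an independent validation set, up to an arbitrarily small $\eta$. This holds for arbitrary learners with bounded outputs, even though one sample trains the voters, selects the weights and evaluates the vote. It extends to every bounded monotone Lipschitz loss, while an oscillating loss can force the exponent up to 4.

We have not removed the factor $\beta^\eta$, and our dependence on $\varepsilon$ is far too large for numerical use. We also do not know whether the exponent 2 survives when the posterior may weight individual bags, as it does in [11, 12].

## References

[1] P. Germain, A. Lacasse, F. Laviolette, and M. Marchand. A PAC-Bayes risk bound for general loss functions. *Advances in Neural Information Processing Systems 19*, 2006.

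[2] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37:355–363, 1999.

[3] L. Breiman. Bagging predictors. *Machine Learning*, 24:123–140, 1996.

[4] S. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *Advances in Neural Information Processing Systems 21*, 2008.

[5] R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26:1651–1686, 1998.

[6] J. Langford, M. Seeger, and N. Megiddo. An improved predictive accuracy bound for averaging classifiers. *International Conference on Machine Learning*, 2001.

[7] K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. Preprint, 2025.

[8] F. Biggs, V. Zantedeschi, and B. Guedj. On margins and generalisation for voting classifiers. *Advances in Neural Information Processing Systems 35*, 2022.

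[9] L. Breiman. Out-of-bag estimation. Technical report, University of California, Berkeley, 1996.

[10] N. Thiemann, C. Igel, O. Wintenberger, and Y. Seldin. A strongly quasiconvex PAC-Bayesian bound. *Algorithmic Learning Theory*, 2017.

[11] S. Lorenzen, C. Igel, and Y. Seldin. On PAC-Bayesian bounds for random forests. *Machine Learning*, 108, 2019.

[12] A. Masegosa, S. Lorenzen, C. Igel, and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *Advances in Neural Information Processing Systems 33*, 2020.

[13] J. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

[14] D. Wolpert. Stacked generalization. *Neural Networks*, 5:241–259, 1992.

[15] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *Conference on Learning Theory*, 2020.

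[16] M. Sefidgaran, A. Gohari, G. Richard, and U. Şimşekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. *Conference on Learning Theory*, 2022.

[17] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64:6967–6978, 2018.

[18] K. Costello, T. Tao, and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Mathematical Journal*, 135:395–413, 2006.

[19] P. Harsha, A. Klivans, and R. Meka. Bounding the sensitivity of polynomial threshold functions. *Theory of Computing*, 10:1–26, 2014.

[20] B. Host and B. Kra. Nonconventional ergodic averages and nilmanifolds. *Annals of Mathematics*, 161:397–488, 2005.

[21] M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11:1427–1453, 1999.
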